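# BETTING UNDER FALSE NAMES – SCREENING AND ELICITING CONTINUOUS FORECASTS WHEN RISK AVERSION IS PRIVATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A firm that combines forecasts needs to know how good each one is. It may also want to deal only with people whose information is good enough. A betting market can serve both purposes, because well informed people accept bets that others refuse.

Fang, Stinchcombe and Whinston (2004; see also 2007) make this precise for risk neutral agents with normal signals. An agent who reports $r$ and stakes $B$ receives $2\sqrt B\,[a-(r-x)^2]$ when the outcome is $x$. By their Proposition 2.1, for $a>0$ she bets exactly when her precision exceeds $1/a-1$, and her bet reveals both her signal and her precision.

They point out two difficulties. When risk aversion is private, a small stake may reflect either poor information or caution, and they leave the design for this case open. Also, an anonymous agent can bet under several names. Dividing a stake among $n$ names multiplies the reward by $\sqrt n$ and makes the firm count one signal $n$ times. A third difficulty is that a bettor can lose more than her stake.

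Other research treats parts of this problem. Lambert et al. (2015) give wagering mechanisms that resist false names. Luo, Pennock and Wang (2026) make the wager proportional to the agent's expected advantage and keep the deficit bounded. Both assume risk neutrality.

A known utility function can be undone by transforming the score (Fang, Stinchcombe and Whinston 2010; Liu and Saona 2026). Unknown risk attitudes can be estimated in an extra round (Chen, Fine and Huberman 2004) or neutralized by paying in chances of a fixed prize (Karni 2009; Hossain and Okui 2013; Schlag and van der Weele 2013). The second method relies on there being only two possible payments, which is no longer so when one agent holds several tickets.

On the screening side, Bates, Jordan, Sklar and Soloff (2022) deter a given set of types by offering only contracts that are unprofitable for all of them. Shi, Wainwright and Bates (2025) and Ramdas (2026) study menus that also reveal the types of risk neutral entrants. We know of no earlier mechanism that combines full revelation with an exact entry rule when risk aversion is private and names are free.

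We answer three questions.

1. Can the firm learn a bettor's information without knowing her risk attitude, her budget, or the names she uses?
2. Which entry rules can it enforce at the same time?
3. How much money must it put at risk?

Throughout, beliefs are positive continuous densities on the real line. Agents are weakly risk averse, have finite budgets, and have no other exposure to the outcome. They need not maximize expected utility.

We construct a one-round mechanism with deterministic rewards in which nobody loses more than her stake. Using several names is strictly suboptimal, and every optimal bet reveals the bettor's whole density. The firm can choose any closed convex set of beliefs to exclude. Agents with those beliefs stay out. All others enter, provided they maximize an expected utility that is differentiable at the status quo. No other entry rule can be enforced by a fixed menu of bets. The precision threshold of Fang et al. is a special case.

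In a simultaneous market the firm risks an arbitrarily small fraction of the stakes. In a sequential market that each agent visits once, its total loss stays below any preset amount, whatever the number of agents and their budgets. These mechanisms use irregular rewards, and we show that continuous rewards cannot handle all the beliefs we allow. For normal signals and the expected utility agents just described, we give a much simpler mechanism. Its reward falls with the forecast error, and the precision is read from the range of errors at which the bettor chooses to break even.

Several ingredients are borrowed. Dybvig (1988) shows that efficient portfolios order their payoffs by state price per unit of probability. Machina (2004) shows that finely interleaved events of a continuous outcome behave like lotteries. Arrow (1971) observes that a smooth expected utility maximizer accepts a small share of any favorable bet. Our deterrence constraint adapts that of Bates et al. The new device is an entry fee, with a volume discount, that the bettor pays in outcomes of her own choosing. The fee can be made cheap enough to leave entry undistorted, and the outcomes she chooses identify her belief.

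Section 2 presents the model and analyzes the markets. Section 3 discusses limitations and open questions.

## 2. Model and Analysis

**2.1. The Model.** A firm wants to forecast a real random variable $X$. Let $\mathcal D$ be the set of strictly positive, continuous probability densities on $\mathbb R$. For a density $p$ we write $\mathbb E_p$ for expectation and $p(A)$ for probability. Null sets are Lebesgue null sets.

The prior is $p_0\in\mathcal D$. There are $N$ agents, whose observations are independent given $X$. Agent $i$'s posterior, or *belief*, $p_i$ lies in a known set $\mathcal P\subseteq\mathcal D$.

The *normal model* is that of Fang et al. There $X\sim N(0,1)$, and agent $i$ observes a precision $\tau_i>0$, independent of $X$, and a signal $s_i=X+\varepsilon_i$ with $\varepsilon_i\sim N(0,1/\tau_i)$. Her belief is $N(m_i,v_i)$, where
$$m_i=\frac{\tau_is_i}{1+\tau_i},\qquad v_i=\frac1{1+\tau_i}.$$
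Learning $p_i$ is then the same as learning $(s_i,\tau_i)$. The following standard fact shows that beliefs are all the firm needs.

**Lemma 2.1.** *(First Best Aggregation) The posterior given the observations of agents $1,\dots,n$ is proportional to $p_0^{1-n}p_1\cdots p_n$. In the normal model its precision is $1+\sum\tau_i$ and its mean is $\sum\tau_is_i/(1+\sum\tau_i)$.*

*Proof.* Agent $i$'s likelihood is proportional to $p_i/p_0$, and conditionally independent likelihoods multiply. ∎

Each agent also privately knows her budget $W\in(0,\infty)$ and her preferences. Budgets and preferences are independent of $X$ and the observations. Preferences are given by a real function $V$ on the laws of bounded net payoffs, satisfying:

- **(A1)** $V$ is strictly increasing in first order stochastic dominance.
- **(A2)** $V(\nu)\ge V(\nu')$ whenever $\int h\,d\nu\ge\int h\,d\nu'$ for all concave $h:\mathbb R\to\mathbb R$.
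- **(A3)** $V$ is upper semicontinuous under weak convergence of laws on any bounded interval.

We write $V(y)$ for the value of the law of $y(X)$ under her belief. An agent is *regular* if $V(y)=\mathbb E_p u(y)$ for a concave, strictly increasing $u:\mathbb R\to\mathbb R$ that is differentiable at $0$. We normalize $u(0)=0$ and $u'(0)=1$. Risk neutral agents are regular.

A *betting mechanism* is a set of tickets. Each ticket specifies a stake $B>0$, a bounded Borel net payoff $y\ge-B$, and possibly other data. It returns $B+y(x)$ when $X=x$.

An *action* is a finite list of tickets, bought under different names, with total stake at most $W$. Repetitions are allowed and net payoffs add. The empty action is abstention. Payoffs do not depend on other agents' actions, so choosing an optimal action is a dominant strategy.

**Definition 2.2.** *A mechanism is **fully revealing on** $E\subseteq\mathcal P$ if:*

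*(a) every agent has an optimal action;*

*(b) a single decoding rule recovers any agent's belief from any nonempty action that is optimal for her;*

*(c) abstention is the only optimal action for agents with beliefs outside $E$, and is not optimal for regular agents with beliefs in $E$.*

*It is **strictly false-name-proof** if every agent finds every action with two or more tickets strictly worse than some single ticket she can afford.*

The entry fee will be valued with a fixed, public price density.

**Lemma 2.3.** *There is a strictly positive Borel probability density $\pi$ that takes every positive rational value on a subset of positive measure of every nonempty open interval.*

*Proof.* List the pairs $(I_n,w_n)$, $n\geq 1$, of a nonempty open interval with rational endpoints and a positive rational. Choose recursively disjoint, compact, nowhere dense sets $D_n\subset I_n$ with $0<|D_n|<2^{-n-1}/(1+w_n)$. This is possible because the earlier sets miss a subinterval of $I_n$, and every interval contains Cantor sets of arbitrarily small positive measure.

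Put $\pi=w_n$ on $D_n$. This assigns mass less than $1/2$ to a set of finite measure. Elsewhere let $\pi$ be the multiple of $e^{-x^2}$ that brings the total mass to one. ∎

The firm chooses a set $C\subseteq\mathcal P$ of beliefs to exclude and a number $k\ge2$. The fee schedule is
$$\varphi(b)=kb+\frac b{1+b}.$$
The mechanism $\mathcal M(C)$ offers every ticket $(B,b,y)$, with *size* $b>0$, such that
$$-B\le y\le b,\tag{T1}$$
$$\mathbb E_c[\max(y,-b)]\le0\quad\text{for all }c\in C,\tag{T2}$$
$$\mathbb E_\pi[y]\le-\varphi(b).\tag{T3}$$
Thus $\max(y,-b)$ is a bet of size $b$ that is favorable to no excluded belief. To satisfy (T3), the bettor must also accept larger losses somewhere. We call $F=\{x:y(x)\le-2b\}$ the *fee set* of the ticket.

**Proposition 2.1.** *Let $K$ be the closed convex hull of $C$ in $L^1(\mathbb R)$. In $\mathcal M(C)$ the following hold for every agent with a belief $p\in\mathcal D$ and preferences satisfying (A1)–(A3).*

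*(1) She has an optimal action. Every action with two or more tickets is strictly worse than some affordable single ticket.*

*(2) If a ticket is optimal for her, its fee set determines $p$. Specifically, for a constant $\theta\in(0,\infty)$ and every $x$,*
$$\lim_{\delta\downarrow0}\ \operatorname*{ess\,inf}_{F\cap(x-\delta,\,x+\delta)}\pi=\theta\,p(x).\tag{2.1}$$

*(3) If $p\in K$, she strictly prefers to abstain. If $p\notin K$ and she is regular, she strictly prefers to bet.*

*(4) Every ticket returns between $0$ and $(1+1/k)B$.*

*Proof.* By (T1) and (T3),
$$-B\le\mathbb E_\pi y\le-\varphi(b)<-2b.$$
So $F$ has positive measure and $B\ge\varphi(b)>2b$. Since $\varphi(b)>kb$, part (4) follows. We prove the rest in six steps.

*Step 1: A ticket with slack in (T3) can be strictly improved.* Replace $y$ by $y+\epsilon\mathbf 1_F$, where $0<\epsilon\le b$ and $\epsilon$ is less than the slack. The new payoff is at most $-b$ on $F$. Hence (T1) still holds and $\max(y,-b)$ is unchanged. We obtain a ticket with the same stake, and it is strictly better by (A1).

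*Step 2: False names.* Given tickets $(B_j,b_j,y_j)$, $j=1,\dots,n$, with $n\ge2$, let $(B,b,y)$ be their sum. It satisfies (T1). It satisfies (T2) because
$$\max(y,-b)\le\sum_j\max(y_j,-b_j).$$
It satisfies (T3) with slack because $\sum_j b_j/(1+b_j)>b/(1+b)$. Step 1 now gives a strictly better single ticket with the same total stake.

*Step 3: Existence.* If no affordable ticket is better than abstention, then abstention is optimal by Step 2. Otherwise take tickets $(W,b_n,y_n)$ whose values approach the supremum. We may use the stake $W$ because raising a stake preserves (T1)–(T3).

The sizes lie in the compact set $\{b\ge0:\varphi(b)\le W\}$, and $|y_n|\le W$. Along a subsequence, $b_n\to b$, $y_n\to y$ weak\* in $L^\infty(\mathbb R)$, and the laws of $y_n$ under $p$ converge weakly to some $\nu$. After a change on a null set, $-W\le y\le b$. Condition (T3) passes to the limit since $\pi\in L^1$.

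Let $h$ be concave with right derivative $h'$, and let $c$ be any density. We have $h(y_n)\le h(y)+h'(y)(y_n-y)$ and $c\,h'(y)\in L^1$. Therefore
$$\limsup_n\mathbb E_c h(y_n)\le\mathbb E_c h(y).\tag{2.2}$$
Taking $h(t)=-\max(t,-b)$ and using $b_n\to b$ gives (T2). Taking $c=p$ gives $\int h\,d\nu\le\mathbb E_ph(y)$ for all concave $h$. By (A2) and (A3),
$$V(y)\ge V(\nu)\ge\limsup_n V(y_n)>V(0).$$
In particular $b>0$, since $b=0$ would give $y\le0$. So $(W,b,y)$ is an optimal ticket. This proves (1).

*Step 4: Revelation.* Let $(B,b,y)$ be optimal and put $\ell=\pi/p$. The complement $F^c$ has positive measure, since otherwise abstention would be better. We claim that
$$\operatorname*{ess\,sup}_{F^c}\ell\le\operatorname*{ess\,inf}_F\ell.\tag{2.3}$$

Suppose not. Then for some $\sigma$ there are sets $A\subseteq F\cap\{\ell<\sigma\}$ and $A'\subseteq F^c\cap\{\ell>\sigma\}$ of positive measure. Shrink $A'$ so that $y\ge-2b+2\epsilon$ on it for some $\epsilon\in(0,b]$. Since $p$ has no atoms, we can shrink one of the sets further so that $p(A)=p(A')>0$. Put
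$$y'=y+\epsilon\mathbf 1_A-\epsilon\mathbf 1_{A'}.$$

On $A$ we have $y'\le-b$, and on $A'$ we have $y'>-2b>-B$. Hence $y'$ satisfies (T1). It satisfies (T2) because $\max(y',-b)\le\max(y,-b)$. It satisfies (T3) with slack because
$$\pi(A)<\sigma p(A)=\sigma p(A')<\pi(A').$$

Let $h$ be concave, with supergradient $d$ at $-2b+\epsilon$. On $A$ both $y$ and $y'$ are at most $-2b+\epsilon$, so $h(y')-h(y)\ge d\epsilon$. On $A'$ both are at least $-2b+\epsilon$, so $h(y')-h(y)\ge-d\epsilon$. Thus $\mathbb E_ph(y')\ge\mathbb E_ph(y)$, and (A2) gives $V(y')\ge V(y)$. Applying Step 1 to $y'$ contradicts optimality. This proves (2.3).

Let $\theta$ be the right side of (2.3). It is finite because $F$ has positive measure, and positive because $F^c$ does. Up to null sets,
$$\{\pi>\theta p\}\subseteq F\subseteq\{\pi\ge\theta p\}.\tag{2.4}$$
Let $I$ be a bounded open interval. By Lemma 2.3 and (2.4), $\pi$ takes each rational value above $\theta\sup_Ip$ on a subset of $F\cap I$ of positive measure. Hence
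$$\theta\inf_Ip\le\operatorname*{ess\,inf}_{F\cap I}\pi\le\theta\sup_Ip.$$
Continuity of $p$ gives (2.1). The firm removes $\theta$ by normalizing the integral to one. This proves (2).

*Step 5: Exclusion.* Condition (T2) extends from $C$ to $K$ by linearity and continuity. So for $p\in K$ every ticket has
$$\mathbb E_py\le\mathbb E_p\max(y,-b)-b\,p(F)<0.$$
Every nonempty action therefore has a negative mean. By (A2) it is no better than receiving that mean for sure, which by (A1) is worse than abstention.

*Step 6: Entry.* Let the agent be regular, with $p\notin K$. The Hahn–Banach theorem strictly separates $p$ from $K$ by a bounded Borel function. Subtracting a constant and rescaling, we obtain $g$ with
$$|g|\le1,\qquad \mathbb E_cg\le0\ \text{ for all }c\in K,\qquad \gamma:=\mathbb E_pg>0.$$
If $C$ is empty, take $g=1$.

Fix $\Gamma$ such that $\varphi(b)\le\Gamma b$ for small $b$, and fix a number $M>0$. By Lemma 2.3, the set $\{\pi>Mp\}$ has positive measure. For all small $b\in(0,W)$ it therefore contains a set $G$ with $\pi(G)=(\Gamma+1)b/W$.

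Put $y=-W$ on $G$ and $y=bg$ elsewhere. Then $\max(y,-b)\le bg$, and
$$\mathbb E_\pi y\le b-W\pi(G)=-\Gamma b\le-\varphi(b).$$
So $(W,b,y)$ is a ticket. Since $p(G)\le\pi(G)/M$,
$$\mathbb E_pu(y)\ge\mathbb E_pu(bg)-[u(W)-u(-W)]\,p(G)
\ge b\left(\gamma-\frac{(\Gamma+1)[u(W)-u(-W)]}{MW}\right)+o(b).$$
Choose $M$ so that the bracket is positive, and then take $b$ small. This ticket is strictly better than abstention, which completes (3). ∎

**2.2. Simultaneous betting market.** Here the firm posts a mechanism, and each agent acts without seeing the others. In $\mathcal M(C)$ each entrant buys exactly one ticket, so no information is counted twice. We can describe all the entry rules available to the firm.

**Proposition 2.2.** *Let $E\subseteq\mathcal P\subseteq\mathcal D$.*

*(1) Some betting mechanism is fully revealing on $E$ if and only if $E$ is disjoint from the $L^1$-closed convex hull of $\mathcal P\setminus E$. In that case $\mathcal M(\mathcal P\setminus E)$ is fully revealing on $E$ and strictly false-name-proof.*

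*(2) In the normal model, this condition holds for the beliefs $E_a$ with $\tau>1/a-1$, for every $a>0$.*

*Proof.* Sufficiency in (1) is Proposition 2.1. For necessity, consider risk neutral agents with budget one. If $p\in E$, some affordable action has a net payoff $y$ with $\mathbb E_py>0$. Every $c\in\mathcal P\setminus E$ declines it, so $\mathbb E_cy\le0$. Since $y$ is bounded, this inequality extends to the closed convex hull, which therefore omits $p$.

For (2), note that $\tau>1/a-1$ is equivalent to $v<a$. If $v<a$, then $N(m,v)$ gives $[m-1,m+1]$ strictly more probability than $N(m,a)$ does. No normal law with variance at least $a$ gives it more than $N(m,a)$ does. The indicator of this interval provides the separation. ∎

Part (2) extends the entry and revelation conclusions of Fang et al. to regular agents with private utilities, private budgets and false names. Their entry depends only on precision, so abstention says nothing about $X$. The firm obtains the first best forecast from the entrants' information and risks at most $\sum_iB_i/k$.

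Part (1) permits other measures of quality. Suppose decision $d$ causes a loss $\mathcal L(d,x)$ that is bounded and Borel in $x$, and possibly asymmetric. The firm can admit exactly the beliefs with $\inf_d\mathbb E_p\mathcal L(d,X)<a$, because the opposite inequality defines an intersection of closed half-spaces.

Several features of the result are unavoidable. The first two parts below rest on the familiar confounding of probability with marginal utility (see Kadane and Winkler 1988).

**Proposition 2.3.** *Let $E$ contain at least two beliefs.*

*(1) If $\mathcal P=\mathcal D$, no mechanism whose tickets all have continuous payoffs is fully revealing on $E$.*

*(2) If $\mathcal P$ is enlarged to all positive Borel densities, no mechanism is fully revealing on $E$.*

*(3) In any mechanism fully revealing on $E$, the expected gain of a risk neutral agent with a given belief in $E$ grows at least linearly as $W\to\infty$.*

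*(4) Suppose $p\in E$ and $c\in\mathcal P\setminus E$ satisfy $1/R\le p/c\le R$. In any mechanism fully revealing on $E$, an agent with belief $p$ and utility $\min(t,R^2t)$ never strictly prefers to bet.*

*Proof.* Consider risk neutral agents with budget one and beliefs in $E$. If two distinct beliefs both had optimal actions with almost everywhere constant payoffs, the constants would agree. Each action would then be optimal for both, contradicting Definition 2.2(b). So some $p\in E$ has an optimal action whose payoff $y$ is not almost everywhere constant.

Let $\tilde p=pe^y/\mathbb E_pe^y$, which differs from $p$, and let $u(t)=1-e^{-t}$. For any affordable payoff $y'$, concavity gives
$$\mathbb E_{\tilde p}[u(y')-u(y)]\le\mathbb E_{\tilde p}[e^{-y}(y'-y)]=\frac{\mathbb E_p[y'-y]}{\mathbb E_pe^y}\le0.$$
The same action is thus optimal for a regular agent with belief $\tilde p$. In both (1) and (2) we have $\tilde p\in\mathcal P$, which contradicts Definition 2.2(b).

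For (3), some ticket has a positive mean for the agent, and she can buy $\lfloor W/B\rfloor$ copies of it.

For (4), every action has $\mathbb E_cy\le0$, because a risk neutral agent with belief $c$ and the same budget declines it. Hence
$$\mathbb E_py^+-R^2\,\mathbb E_py^-\le R\,(\mathbb E_cy^+-\mathbb E_cy^-)\le0.\qquad∎$$

If lotteries are allowed, the construction also covers an outcome with $n<\infty$ values and beliefs of full support. Let payoffs depend on $(x,\omega)$, where $\omega$ is an independent unit exponential variable drawn after the bets. Use $\pi(x,\omega)=\omega e^{-\omega}/n$. The enlarged space has no atoms and $\ell=\omega/(np(x))$ is unbounded, so the proof of Proposition 2.1 applies with only the decoding changed. By (2.4), the fee set is $\{\omega\ge\theta np(x)\}$ up to a null set, and this identifies $p$.

**2.3. Sequential betting market.** By Proposition 2.3(3), a fixed menu cannot bound the subsidy independently of budgets. A menu that changes after each sale can. We use a path independent charge of the kind found in market makers with bounded loss (Hanson 2003; Chen and Pennock 2007).

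Agents arrive in a fixed order. Each visits once and may buy finitely many consecutive tickets under different names. The firm fixes $C$ and an amount $S>0$, and it publishes every ticket sold. Put $\Phi(z)=-2S\ln(1-z/S)$. When the sizes sold so far sum to $z$, the firm offers the tickets with $0<b<S-z$ that satisfy (T1)–(T3) for the fee
$$\varphi_z(b)=\Phi(z+b)-\Phi(z)+\frac b{1+b}.$$

**Proposition 2.4.** *(1) Parts (1)–(3) of Proposition 2.1 hold for each agent, where $p\in\mathcal D$ is her belief on arrival.*

*(2) The firm's total net payment is less than $S$ for every outcome, every number of agents, and all budgets and actions.*

*(3) If $C=\emptyset$ and it is common knowledge that all agents are regular and act optimally, the last ticket reveals the first best posterior given all $N$ observations.*

*Proof.* Apart from Step 2, the proof of Proposition 2.1(1)–(3) uses four properties of the fee. It is continuous, it exceeds $2b$ for $b>0$, it is $O(b)$ near zero, and its sublevel sets are compact. Each $\varphi_z$ has these properties, because $\Phi$ is smooth, $\Phi'\ge2$, and $\Phi(z)\to\infty$ as $z\uparrow S$.

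For Step 2, take two or more consecutive tickets with total size $b$, starting at $z$. Their fees sum to
$$\Phi(z+b)-\Phi(z)+\sum_j\frac{b_j}{1+b_j}>\varphi_z(b).$$
The merged ticket again has slack in (T3). This proves (1).

Each net payoff is at most its ticket's size, and the sizes sum to less than $S$. This proves (2).

For (3), every agent buys one ticket, which reveals her belief on arrival. Suppose the first $t-1$ tickets reveal the individual posteriors $p_1,\dots,p_{t-1}$. Agent $t$ then knows $p_1,\dots,p_t$. Everything else she knows depends only on the first $t$ observations and on variables independent of $X$ and the observations. By Lemma 2.1, her belief is proportional to $p_0^{1-t}p_1\cdots p_t$, and so lies in $\mathcal D$. Her ticket reveals this belief, and hence $p_t$. Induction completes the proof. ∎

**2.4. Betting with a break-even zone.** For regular agents in the normal model, the irregular density $\pi$ is unnecessary. It is enough to price gains above losses. The constraint below is a bound on the gain-loss ratio of Bernardo and Ledoit (2000). It creates a range of inaction, as in Dow and Werlang (1992). We show that the endpoints of this range identify the precision, whatever the utility function.

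Fix $a>0$, $\lambda>1$ and $k\ge2$, and let $q_r$ be the density of $N(r,a)$. In a simultaneous market, the firm offers every ticket $(B,r,y)$ such that $y$ is a nonincreasing function of $|x-r|$, is not almost everywhere zero, and satisfies
$$-B\le y\le B/k,\qquad\lambda\,\mathbb E_{q_r}y^+\le\mathbb E_{q_r}y^-.$$

**Proposition 2.5.** *Consider a regular agent in the normal model, with precision $\tau$ and belief $N(m,v)$.*

*(1) If $\tau\le1/a-1$, she strictly prefers to abstain.*

*(2) If $\tau>1/a-1$, she strictly prefers to bet, and some single ticket is optimal. In every optimal action, all tickets report $r=m$, and the total net payoff equals the same function $y^*$ almost everywhere.*

*(3) In that case there are radii $0<\rho_1<\rho_2$ such that $y^*$ is positive for $|x-m|<\rho_1$, zero for $\rho_1<|x-m|<\rho_2$, and negative for $|x-m|>\rho_2$. For every utility function and budget,*
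$$\tau=\frac1a-1+\frac{2\ln\lambda}{\rho_2^2-\rho_1^2}.\tag{2.5}$$

*Proof.* Put $\psi(t)=\max(t,\lambda t)$. This function is strictly increasing, convex and subadditive. The price constraint reads $\mathbb E_{q_r}\psi(y)\le0$. We first show that every ticket satisfies
$$\mathbb E_{q_{r'}}\psi(y)<0\quad\text{for all }r'\ne r.\tag{2.6}$$
If $y$ is almost everywhere constant, the constant is negative and (2.6) holds. Otherwise, the superlevel sets of $\psi(y)$ are intervals centered at $r$, and they have finite positive length for a set of levels of positive measure. Each such interval is strictly less likely under $q_{r'}$ than under $q_r$. Integrating over levels gives (2.6).

Let $p$ be the agent's density. Suppose $v\ge a$. Then $p$ is a mixture of the densities $q_{r'}$, so every ticket has $\mathbb E_p\psi(y)\le0$. If $y^+$ is not almost everywhere zero, then
$$\mathbb E_py=\mathbb E_p\psi(y)-(\lambda-1)\mathbb E_py^+<0.$$
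Otherwise $y$ is nonpositive almost everywhere and not almost everywhere zero, so again $\mathbb E_py<0$. Every nonempty action has a negative mean, and Jensen's inequality gives (1).

Now suppose $v<a$. Write $q=q_m$, $\kappa=1/v-1/a>0$, and
$$L(x)=\frac{p(x)}{q(x)}=\sqrt{a/v}\;e^{-\kappa(x-m)^2/2}.$$
The total payoff $y$ of any action takes values in $J=[-W,W/k]$. By subadditivity and (2.6), it satisfies $\mathbb E_q\psi(y)\le0$. The inequality is strict if some ticket reports $r\ne m$.

For $z>0$, let $T(z)$ be the set of maximizers of $zu(t)-\psi(t)$ on $J$, and let $t(z)=\max T(z)$. If $z<z'$, $t\in T(z)$ and $t'\in T(z')$, then adding the two optimality inequalities gives $(z'-z)(u(t')-u(t))\ge0$. So $t'\ge t$. Consequently $t(\cdot)$ is nondecreasing, and outside a countable set it is continuous and $T(z)$ is a singleton.

The objective is concave in $t$. At zero its right derivative is $z-\lambda$ and its left derivative is $z-1$. Hence
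$$t(z)>0\ \text{ if }z>\lambda,\qquad t(z)=0\ \text{ if }1<z<\lambda,\qquad t(z)<0\ \text{ if }z<1.\tag{2.7}$$

Put $H(\eta)=\mathbb E_q\psi(t(\eta L))$ for $\eta>0$. The law of $L(X)$ has no atoms, so $H$ is continuous by bounded convergence. It is negative when $\eta L(m)<1$ and has a positive limit as $\eta\to\infty$. Choose $\eta$ with $H(\eta)=0$ and put $y^*=t(\eta L)$. This payoff is nonincreasing in $|x-m|$ and negative far from $m$. So $(W,m,y^*)$ is a ticket.

For the total payoff $y$ of any action, including abstention,
$$\eta\,\mathbb E_pu(y)\le\mathbb E_q[\eta Lu(y)-\psi(y)]\le\mathbb E_q[\eta Lu(y^*)-\psi(y^*)]=\eta\,\mathbb E_pu(y^*).$$
The first inequality is strict unless every ticket reports $m$. The second is strict unless $y=y^*$ almost everywhere. This proves (2).

Since $H(\eta)=0$ and $y^*$ is negative in the tails, $y^*$ is positive on a set of positive measure. By (2.7), this requires $\eta L(m)>\lambda$. Define the radii by $\eta L(m+\rho_1)=\lambda$ and $\eta L(m+\rho_2)=1$. The signs in (3) follow from (2.7). Dividing the two equations gives $\kappa(\rho_2^2-\rho_1^2)/2=\ln\lambda$. As $\kappa=1+\tau-1/a$, this is (2.5). ∎

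Risk aversion and the budget affect both radii through the multiplier $\eta$, which cancels in (2.5). A narrower zone, measured in squared error, means better information.

An agent may split her bet here, but she gains and hides nothing by doing so. Different agents have different posterior means with probability one. The firm therefore adds the tickets that share a report $r$, reads $\tau$ from (2.5), and recovers the signal as $s=r(1+\tau)/\tau$.

## 3. Conclusion and Future Research

For positive continuous beliefs, private risk aversion and false names need not prevent a betting market from revealing each entrant's information. They also leave the firm's screening power intact when utilities are concave and differentiable at the status quo. The only restriction on the entry rule is the convexity condition that risk neutral agents already impose.

Some features of the mechanism of Fang et al. are given up. The stake no longer measures precision, which is carried by the shape of the bet. Their formula for the expected gain is not retained either. With false names, any fixed menu that attracts a risk neutral agent gives her a gain that grows with her budget.

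The mechanism of Proposition 2.1 establishes what is possible, while that of Proposition 2.5 is the one a firm could plausibly offer. Both assume exact optimization. We have not bounded the decoding error when agents choose nearly optimal tickets or face a finite menu. Such bounds matter because lowering the subsidy also lowers the gain from betting carefully.

We have also assumed that information is free, that agents do not collude, and that they have no outside stake in the outcome. In the sequential market, an agent cannot return after seeing later bets. Whether exact screening and full revelation survive without these assumptions remains open.
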